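# Tight Adversarial Rademacher Complexity of Deep Neural Networks for Every Threat Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks whose neurons have bounded $\ell_1$ norm generalize from a number of examples that barely depends on their size. We determine, up to logarithmic factors, how this changes under attack. For every additive perturbation set of amplitude at most half the input radius, and every fixed depth of at least four, the sample size needed for robust uniform convergence is *the standard sample size multiplied by the metric entropy of the perturbation set*. This gives matching bounds on the adversarial Rademacher complexity (ARC) for all $\ell_p$ attacks and for sparse attacks. The same product governs the worst robust test error among networks that robustly fit the training set. We also determine the ARC of two-layer networks under $\ell_\infty$ attacks. Finally, we show that robust overfitting is possible on every well-separated dataset whose size is somewhat below the input dimension. The lower bounds turn a network of constant norm into the verifier of a probabilistically checkable proof, which the adversary supplies as its perturbation.

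**Keywords:** Rademacher Complexity, Adversarial Robustness, Metric Entropy, Robust Overfitting, Proofs of Proximity

## 1 Introduction

Adversarially trained networks overfit far more than ordinary ones. They can resist attacks on almost all training images while failing on half of the test images (Madry et al., 2018; Rice et al., 2020). Without an adversary, the classical explanation for generalization is that capacity depends on the size of the weights rather than their number (Bartlett, 1998). Suppose that inputs lie in $[-B,B]^d$ and that the product of the $(1,\infty)$-norms of the $l$ weight matrices is at most $M$. The Rademacher complexity on $n$ examples is then $O(MB\sqrt{(l+\log d)/n})$, at any width (Golowich et al., 2018).

The robust counterpart of this quantity is the adversarial Rademacher complexity (ARC) of Khim and Loh (2018) and Yin et al. (2019). For linear predictors with bounded $\ell_1$ norm, an $\ell_\infty$ attack costs almost nothing, and Yin et al. proposed $\ell_1$ control as a remedy for networks too. Xiao et al. (2022) gave the first bounds for deep networks. For attacks of radius $\epsilon$, and layers of size at most $h$ (the input layer included), they showed

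$$
\Omega\Big(\frac{M(B+\epsilon)}{\sqrt n}\Big)\le \mathrm{ARC}\le O\Big(\frac{M(B+\epsilon)\,h\sqrt{l\log l}}{\sqrt n}\Big). \tag{1}
$$

If the left side is the truth, robustness is statistically free. If the right side is, it brings back the full parameter count. This leaves the basic question open:

> *How many more examples does a norm-bounded network need under attack, and which property of the attack decides this?*

Upper bounds for the true adversarial loss come in two types.

**Type 1: Covering the Weights.** The bound (1) is obtained by discretizing every weight. Xiao et al. (2024) refined this approach with uniform covers. Their bound involves the entrywise $\ell_1$ norms of the matrices and the Euclidean size of the perturbed inputs. For the class above, these can grow with the width and the dimension.

**Type 2: Covering the Perturbations.** Attias et al. (2022) treated finite perturbation sets, and Mustafa et al. (2022) discretized infinite ones. Their bounds grow with the size of the discretization. For linear predictors this growth is an artifact of the proof.

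| | Technique | Conclusion | Limitation |
|---|---|---|---|
| Type 1 | Cover the weights | Upper bound | Grows with network size |
| Type 2 | Cover the perturbations | Upper bound | No matching lower bound for networks |
| Lower bound in (1) | Embed a linear predictor | Lower bound | Same order as without attack |
| This paper | Lemmas 1 and 2 | Matching bounds for every threat model | Logarithmic factors |

*Table 1: Approaches to the ARC of norm-bounded networks.*

We show that for neural networks the cost of covering the perturbations must be paid in full. There are two obstacles. First, a network of constant norm can store very little in its values on a fixed sample. We overcome this by letting the adversarial example carry a proof that the network checks (Lemma 1). Second, the capacity contributed by the adversary must multiply that of the network. We achieve this by making each unit of standard capacity select an entire table for the adversary to read (Lemma 2).

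**Main Result.** Let $\Delta\subseteq[-B/2,B/2]^d$ be the set of allowed perturbations, and let $H(\gamma)$ be its $\ell_\infty$ metric entropy at scale $\gamma$. At every fixed depth $l\ge4$ and in every dimension $d\ge 2\log_2(2n)$, up to logarithmic factors,

$$
\mathrm{ARC}\approx M\inf_{\gamma>0}\Big\{\gamma+B\sqrt{\frac{1+H(\gamma)}{n}}\Big\}.
$$

Accuracy of order $M\gamma$ therefore takes $(B/\gamma)^2(1+H(\gamma))$ examples, compared with $(B/\gamma)^2$ without an attack. The set $\Delta$ need not be convex or symmetric. For $\ell_\infty$ attacks with $\epsilon/B$ fixed and $n\ge d$, the correct factor in (1) is $\sqrt d$, so neither side of (1) is tight. We prove the same law for the robust classification error (Theorem 3). We also prove a lower bound for every well-separated dataset (Theorem 4).

## 2 Related Work

**Robust Generalization.** Schmidt et al. (2018) separated robust from standard sample complexity in a Gaussian model. Cullina et al. (2018) and Montasser et al. (2019) designed classes of small VC dimension whose robust loss classes are arbitrarily complex. VC classes can nevertheless be learned robustly by improper algorithms (Montasser et al., 2019), even at the standard rates (Montasser, 2026; Hanneke and Shaeiri, 2026). Our subject is uniform convergence and robust empirical risk minimization for a standard class of networks.

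**Rademacher Complexity.** Khim and Loh (2018) and Yin et al. (2019) analyzed networks through surrogate losses. Awasthi et al. (2020) bounded the ARC of two-layer networks and highlighted the difficulty of making such bounds dimension-independent. The $\sqrt d$ lower bound of Yin et al. (2019) comes from pairing Euclidean weight constraints with an $\ell_\infty$ attack. It already holds for linear predictors, and it disappears under $\ell_1$ constraints.

Our upper bounds assemble known tools: the discretization of Mustafa et al. (2022), the passage from Rademacher complexity to fat-shattering (Srebro et al., 2010), and the entropy estimate of Rudelson and Vershynin (2006). Foster and Rakhlin (2019) combine the last two in a similar way. Our main contribution is the matching lower bounds.

**Adversarial Examples as Witnesses.** Katz et al. (2017) encoded Boolean clauses in ReLU networks to show that verification is NP-hard, and Weng et al. (2018) proved hardness of approximation. Goldwasser et al. (2022) built backdoors in which the perturbation carries a digital signature. In stochastic convex optimization, Feldman (2016) used a maximum over codewords to force dimension dependence. We use the short proofs of proximity of Dinur (2007), which build on Ben-Sasson and Sudan (2008), to keep the norm of the checking network constant.

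## 3 Preliminaries

### 3.1 Function Class and Rademacher Complexity

Let $\rho(t)=\max\{t,0\}$. A network of depth $l$ is a scalar function

$$f(x)=W_l\,\rho(W_{l-1}\cdots\rho(W_1x)\cdots).$$

Its *norm* is $\prod_j\|W_j\|_{1,\infty}$, where $\|W\|_{1,\infty}$ is the largest $\ell_1$ norm of a row of $W$. Let $\mathcal F_l(M)$ be the class of depth-$l$ networks of norm at most $M$, with arbitrary widths. Its members vanish at $0$ and are $M$-Lipschitz for $\|\cdot\|_\infty$.

Examples lie in $[-B,B]^d\times\{\pm1\}$. For a class $\mathcal G$, a sample $S=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_i$, put

$$\mathcal R_S(\mathcal G)=\frac1n\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_i g(z_i),\qquad \mathfrak R_n(\mathcal G)=\sup_{|S|=n}\mathcal R_S(\mathcal G).$$

### 3.2 Threat Models and Adversarial Rademacher Complexity

**Definition 1 (ARC).** A *threat model* is a compact set $\Delta$ with $0\in\Delta\subseteq[-B/2,B/2]^d$. The *robust margin* of $f$ is

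$$\tilde f(x,y)=\min_{\delta\in\Delta}yf(x+\delta).$$

The ARC of a class $\mathcal F$ is the Rademacher complexity of $\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$. The *robust error* of $f$ is $\mathrm{err}(f)=\mathbb P(\tilde f(x,y)\le0)$.

**Definition 2 (Entropy).** For a bounded set $\mathcal G$ of vectors, $\mathcal N(\mathcal G,\zeta)$ is the least size of a subset that approximates every element of $\mathcal G$ within $\zeta$ in $\|\cdot\|_\infty$. The *entropy of the threat model* is $H(\gamma)=\log\mathcal N(\Delta,\gamma)$.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $\Lambda=\log(8nd)\ge2$. We write $a\approx b$ for $\Lambda^{-C}b\le a\le\Lambda^Cb$. A vector $a\in\{\pm1\}^r$ is a *sign pattern* of $w\in\mathbb R^r$ if $a_jw_j\ge0$ for all $j$. Relative Hamming distance is denoted by $\mathrm{dist}$.

## 4 Main Challenges in Lower Bounding ARC

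Fix one perturbation for each example. The standard bound applies to the perturbed sample, so the values of the network on it have small complexity. A large ARC must therefore come from the dependence of the optimal perturbation on the network.

Suppose that we want the attack on the $i$-th example to succeed exactly when $i$ belongs to an arbitrary set $A$. By the standard bound, a network of constant norm cannot compute membership in $A$ with a constant margin. It can, however, average a very large number of tests that each read a few inputs. This is enough to *verify* membership, provided that someone else supplies a suitable proof.

### 4.1 Adversarial Examples as Proofs

As an example, take the clause $a_1\vee a_2\vee a_3$, and represent true and false by $\theta$ and $-\theta$. Consider

$$\rho(-w_1-w_2-w_3-\theta)+\sum_{j=1}^3\big||w_j|-\theta\big|.$$

This is a two-layer network of constant norm. It vanishes on satisfying assignments, and it is at least $2\theta$ whenever all $w_j\le0$. An average of such terms still has constant norm. A single violated clause would be lost in the average, but a proof of proximity makes a constant fraction of the clauses fail.

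**Lemma 1 (Verifier Network).** *There are absolute constants $C_0\ge 1$ and $\kappa_0\in(0,1/8]$ with the following property. Let $\Gamma\subseteq\{\pm1\}^r$ be nonempty and recognized by a Boolean circuit of size at most $s$, where $s\ge\max\{r,3\}$. Then there are*

- *an integer $P\le s\log^Cs$ and a set $I\subseteq[P]$ with $|I|\ge s$, and*
- *a depth-two network $V$ on $\mathbb R\times\mathbb R^r\times\mathbb R^P$, of norm at most $C_0$ and width at most $s\log^Cs$,*

*such that:*

1. *For each $a\in\Gamma$ there is $\pi\in\{\pm1\}^P$ with $V(\theta,\theta a,\theta\pi)=0$ for all $\theta\ge0$.*
2. *If $\theta\ge0$ and $(a,\pi)$ is a sign pattern of $(w,w')$, then*
$$V(\theta,w,w')\ge\theta\max\Big\{\kappa_0\,\mathrm{dist}(a,\Gamma),\ \frac{|\{j\in I:\pi_j=-1\}|}{|I|}\Big\}.$$

The adversary will control $w'$. The second term in the maximum will ensure that an unperturbed input is not mistaken for a proof.

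### 4.2 Multiplying the Capacity

Lemma 1 lets an adversary with $k$ degrees of freedom read any entry of a table with about $k$ bits. The network only has to supply an error-correcting encoding of the table.

At margin $\gamma$, a network of norm one can realize any sign pattern on about $(B/\gamma)^2$ addresses. We use one such subnetwork for each symbol of the encoding, so that every address selects its own table. Placing the subnetworks side by side does not increase the $(1,\infty)$-norm. The two capacities therefore multiply.

**Definition 3.** A class *shatters $N$ points under attack with margin $\mu$* if there are examples $(x_0,-1),(x_1,1),\dots,(x_N,1)$, written $(x_i,y_i)$, with the following property. For every $A\subseteq[N]$ the class contains a function $f_A$ with

$$y_if_A(x_i)\ge\mu\ \text{ for all } i,\qquad \tilde f_A(x_i,y_i)\le-\mu\ \text{ for } i\in A,\qquad \tilde f_A(x_i,y_i)\ge\mu\ \text{ for } i\notin A.$$

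**Lemma 2 (Capacity Multiplication).** *There is an absolute constant $C_1\ge1$ such that:*

*(a) If $d\ge2\log_2(2n)$, $\gamma\ge B/\sqrt n$ and $H(\gamma)\ge C_1\Lambda^2$, then $\mathcal F_4(1)$ shatters at least $(B/\gamma)^2H(\gamma)/\Lambda^C$ points under attack with margin $c\gamma$.*

*(b) If $\Delta=[-\epsilon,\epsilon]^d$ with $0<\epsilon\le B/2$, and $d\ge C_1$, then the networks in $\mathcal F_2(1)$ of width at most $d$ shatter at least $d\min\{d,(B/\epsilon)^2\}/\log^Cd$ points under attack with margin $c\epsilon$.*

## 5 Tight Bounds for Adversarial Rademacher Complexity

### 5.1 Deep Networks

**Theorem 1 (Entropy Law).** *For a threat model $\Delta$, let*

$$\Psi=\inf_{\gamma>0}\Big\{\gamma+B\sqrt{\frac{1+H(\gamma)}{n}}\Big\}.$$

*If $l\ge4$ and $d\ge2\log_2(2n)$, then*

$$\Lambda^{-C}M\Psi\le\mathfrak R_n(\tilde{\mathcal F}_l(M))\le C\sqrt l\,\Lambda^3M\Psi.$$

*The upper bound holds for all $l$ and $d$.*

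The proof, like all others, is in Appendix A. It has three steps:

- A cover of $\Delta$ reduces the upper bound to a sup-norm cover of the networks on $ne^{H(\gamma)}$ points.
- Large entropy gives about $H(\gamma)$ coordinates that the adversary can set independently at scale $c\gamma$.
- Lemma 2 uses these coordinates to hold the proof.

**Corollary 1.** *Fix $l\ge4$, allow the constants to depend on $l$, and let $d\ge2\log_2(2n)$. For $\ell_p$ attacks of radius $0<\epsilon\le B/2$, with $1\le p\le\infty$,*

$$\mathfrak R_n(\tilde{\mathcal F}_l(M))\approx\frac{MB}{\sqrt n}+M\min\Big\{\epsilon\Big(\frac{B^2}{\epsilon^2n}\Big)^{\frac1{p+2}},\ B\sqrt{\frac dn}\Big\}.$$

*For attacks that change at most $k\in[d]$ coordinates, each by at most $B/2$,*

$$\mathfrak R_n(\tilde{\mathcal F}_l(M))\approx MB\min\{1,\sqrt{k/n}\}.$$

**Comparison with Existing Bounds.** For $p=\infty$, our class and normalization are those of the $(1,\infty)$-norm theorem of Xiao et al. (2022). The corollary replaces their factor $h$ by $\sqrt d$ and shows that no further polynomial improvement is possible. This is consistent with Xiao et al. (2024), whose entrywise norms and Euclidean radius are large on our networks.

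**Surrogate Losses.** A surrogate that is uniformly within $\alpha$ of the robust margin has Rademacher complexity at least $\mathrm{ARC}-\alpha$. Hence a surrogate can have a much better uniform convergence rate only by being inaccurate.

### 5.2 Two-Layer Networks

**Theorem 2 (Two-Layer Bound).** *For $\ell_\infty$ attacks of radius $0<\epsilon\le B/2$, and all $n$ and $d$,*

$$\mathfrak R_n(\tilde{\mathcal F}_2(M))\approx\frac{MB}{\sqrt n}+M\min\Big\{\epsilon,\ B\sqrt{\frac dn},\ \frac{\epsilon d}{\sqrt n}\Big\}.$$

*The lower bound is attained by networks of width at most $d$.*

For $\epsilon\ge B/\sqrt d$ this agrees with Corollary 1, so one hidden layer already pays the full price. For smaller radii the term $\epsilon d/\sqrt n$ can be the minimum. Some assumption on the depth in Theorem 1 is therefore necessary.

## 6 Robust Overfitting

A large Rademacher complexity need not imply a large classification error. This section shows that here it does.

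### 6.1 The Error of Robust Interpolation

**Theorem 3 (Robust Test Error).** *Let $\gamma\ge B/\sqrt n$ and $\xi\in(0,1)$.*

*(a) For every distribution, with probability at least $1-\xi$ over $n$ independent examples, every $f\in\mathcal F_l(M)$ with robust margin at least $4M\gamma$ on the sample satisfies*

$$\mathrm{err}(f)\le C\,\frac{l\Lambda^4(B/\gamma)^2(1+H(\gamma))+\log(1/\xi)}{n}.$$

*(b) Suppose that $l\ge4$, $d\ge2\log_2(2n)$ and $H(\gamma)\ge C_1\Lambda^2$. There is a distribution on whose entire support some member of $\mathcal F_l(M)$ has robust margin at least $cM\gamma$, and for which the following holds with probability at least $3/4$. Some $f\in\mathcal F_l(M)$ has robust margin at least $cM\gamma$ on the sample, has zero standard test error, and satisfies*

$$\mathrm{err}(f)\ge\min\Big\{\frac14,\ \frac{(B/\gamma)^2H(\gamma)}{\Lambda^Cn}\Big\}.$$

### 6.2 Every Well-Separated Dataset

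The samples used so far are designed for the proof. For sample sizes somewhat below $d$, no such design is needed.

Consider $\ell_\infty$ attacks of radius $0<\epsilon\le B/2$. Call $x$ and $x'$ *$\eta$-separated* if $|x_j-x'_j|>2\epsilon$ for at least $\eta d$ coordinates $j$. In this subsection networks have biases: they receive one extra input, equal to $B$ and never perturbed, whose weights count toward the norm.

**Theorem 4 (Instance-Wise Lower Bound).** *Let $d\ge3$, $\eta\in(0,1]$ and $1\le n\le\eta\epsilon d/(B\log^Cd)$. Let $X\subset[-B,B]^d$ be any set of at most $n$ points, and let $\nu$ be any distribution on $[-B,B]^d$. There are a depth-four network $g$ of norm at most $C\eta^{-1}(B/\epsilon)^3$ and a set $G\subseteq[-B,B]^d$ with $\nu(G)\ge1-1/d$ such that:*

1. *$g=0$ on $X+\Delta$ and on $G$.*
2. *If $x\in G$ is $\eta$-separated from every point of $X$, then $g$ takes both values $2B$ and $-2B$ on $x+\Delta$.*

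*Moreover, every sample $S$ of $n$ pairwise $\eta$-separated points, with any labels, satisfies*

$$\mathcal R_S(\tilde{\mathcal F}_4(M))\ge c\,\eta\,(\epsilon/B)^3MB.$$

To interpret this, let $f\in\mathcal F_l(M)$, with $l\ge4$, be the output of any training procedure on $X$. Treat $\eta$ and $\epsilon/B$ as constants. The network $f+Mg$ has norm $O(M)$. It agrees with $f$ on every perturbation of every training point, and on all but a $1/d$ fraction of clean test points. Yet $|f|\le3MB/2$ on perturbed inputs, so the adversary can make $f+Mg$ output either label at every separated test point in $G$.

For example, if the data are uniform on the cube, Hoeffding's inequality shows that a test point is $\frac18$-separated from the whole sample with probability at least $1-ne^{-d/32}$. The robust error of $f+Mg$ then tends to one, whatever the labels are.

## 7 Conclusion

**Limitation.** The bounds in Theorem 1 differ by logarithms and by a factor $\sqrt l$, which is inherited from the standard bound. The constants in proofs of proximity are large, so the lower bounds are asymptotic. We do not settle general threat models at depths two and three, hidden layers much narrower than the input, or other matrix norms. Our results show that overfitting networks exist. They do not show that gradient descent finds them, and they are not lower bounds for all learning algorithms.

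For $(1,\infty)$-bounded networks, the cost of robust uniform convergence is determined by one geometric quantity, the entropy of the threat model. A distribution-free guarantee that avoids this cost must use more than the product of these norms and the robust training margins.

## Appendix A. Proofs of Technical Results

By scaling, we take $M=1$ throughout.

### A.1 Tools

A set $\mathcal G\subseteq\mathbb R^\Omega$ *$\zeta$-shatters* $J\subseteq\Omega$ if there are levels $(b_j)_{j\in J}$ such that, for every $\pi\in\{\pm1\}^J$, some $g\in\mathcal G$ has $\pi_j(g_j-b_j)\ge\zeta$ for all $j\in J$. Let $\mathrm{fat}(\mathcal G,\zeta)$ be the largest size of such a set. We use four published results.

**Fact 1** (Golowich et al., 2018, Theorem 2). For any sample $S$ of $n$ points in $[-R,R]^d$,
$$\mathcal R_S(\mathcal F_l(1))\le2R\sqrt{(l+1+\log d)/n}.$$

**Fact 2** (Rudelson and Vershynin, 2006, inequality (1.4), rescaled). Let $\Omega$ be finite, $\mathcal G\subseteq[-K,K]^\Omega$, $0<\zeta\le K$ and $0<\alpha\le1/2$. Then
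$$\log\mathcal N(\mathcal G,\zeta)\le C\,\mathrm{fat}(\mathcal G,c\alpha\zeta)\,\log(2K|\Omega|/\zeta)\,\log^{\alpha}(2e|\Omega|).$$

**Fact 3** (Dinur, 2007, Section 9; see also Goldreich and Meir, 2007). Let $\Gamma$ and $s$ be as in Lemma 1. There is a list of at most $s\log^Cs$ constraints on the input bits $a$ and on auxiliary variables over a fixed finite alphabet. Each constraint involves a bounded number of variables. If $a\in\Gamma$, some auxiliary assignment satisfies all constraints. For every $a$, every auxiliary assignment violates at least a fraction $c\,\mathrm{dist}(a,\Gamma)$ of them.

**Fact 4** (Spielman, 1996). For every $m$ there is a binary code with $m$ message bits, length at most $Cm$ and relative distance at least $c$, whose encoder is a circuit of size at most $Cm$.

**Combining Networks.** Let $g_i$ be depth-$l$ networks of norm at most $M_i$. Then $\sum_ia_ig_i$ has depth $l$, $\sum_ia_i\rho(g_i)$ has depth $l+1$, and both have norm at most $\sum_i|a_i|M_i$. To see this, use homogeneity to give every hidden layer norm at most one, and place the networks side by side. Also, $\rho\circ\rho=\rho$ gives $\mathcal F_l(M)\subseteq\mathcal F_{l+1}(M)$ for $l\ge2$.

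For $\theta\ge0$, the projection of $z$ onto $[-\theta,\theta]$ is

$$\mathrm{clip}_\theta(z)=\rho(z+\theta)-\rho(z-\theta)-\rho(\theta).$$

### A.2 Proof of Lemma 1

Apply Fact 3. Encode each auxiliary symbol by a bounded number of bits, using a surjection onto the alphabet. For an absolute constant $q$, each constraint becomes a conjunction of at most $2^q$ clauses with at most $q$ literals each. Pad each conjunction to exactly $2^q$ clauses, using unit clauses on a fresh variable.

If $a\in\Gamma$, all clauses can be satisfied. In general, at least a fraction $\kappa_0\,\mathrm{dist}(a,\Gamma)$ of them fail, for an absolute constant $\kappa_0\in(0,1/8]$.

Repeat the list until it has $L$ clauses with $s\le L\le s\log^Cs$. Then append $L$ unit clauses "$\pi_j=1$" on $L$ fresh variables, which form the set $I$. The total number $P$ of auxiliary bits is at most $s\log^Cs$.

Write $z=(w,w')$. A clause is given by a set $J$ of variables and signs $(\varsigma_j)_{j\in J}$, and it is satisfied when some variable $j\in J$ equals $\varsigma_j$. Associate with it the function

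$$\psi(\theta,z)=\rho\Big(-\sum_{j\in J}\varsigma_jz_j-(|J|-2)\theta\Big)+\sum_{j\in J}\big(|z_j-\theta|+|z_j+\theta|-|z_j|-|\theta|\big).$$

Since $|t|=\rho(t)+\rho(-t)$, this is a depth-two network with $O(q)$ neurons and norm $O(q)$. For $\theta\ge0$, the $j$-th summand equals $\big||z_j|-\theta\big|$, so $\psi\ge0$.

If $z$ is $\theta$ times an assignment that satisfies the clause, then $-\sum_j\varsigma_jz_j\le(|J|-2)\theta$, and $\psi=0$. If a sign pattern of $z$ violates the clause, then $-\varsigma_jz_j=|z_j|$ for all $j\in J$, and

$$\psi\ge\sum_{j\in J}|z_j|-(|J|-2)\theta+\sum_{j\in J}(\theta-|z_j|)=2\theta.$$

Let $V$ be the average of $\psi$ over the $2L$ clauses. Its norm is $O(q)$, and property 1 holds. Each half of the list gives one of the two bounds in property 2. ∎

### A.3 Proof of Lemma 2

**Step 1: a verifier for table lookup.** Identify subsets of $[m]$ with $m$-bit strings. Let $E:2^{[m]}\to\{\pm1\}^r$ be the code of Fact 4 with the message appended. It still has length $O(m)$ and constant relative distance. Put

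$$\Gamma=\{(E(A),E(A')):A\cap A'\ne\emptyset\}.$$

A circuit of size $O(m)$ recognizes $\Gamma$: it reads the two messages, re-encodes them, compares, and tests for an intersection.

The string $a=(E(A),E(\{i\}))$ belongs to $\Gamma$ if $i\in A$. If $i\notin A$, every element of $\Gamma$ has a different codeword from $a$ in at least one half, so $\mathrm{dist}(a,\Gamma)\ge c$.

Let $V$ and $P$ be given by Lemma 1. There is an absolute constant $\kappa\in(0,1/2]$ such that, for $\theta\ge0$,

$$V(\theta,w,w')\ge2\kappa\theta \tag{2}$$

in each of two cases:

- $(E(A),E(\{i\}))$ is a sign pattern of $w$ for some $i\notin A$;
- all entries of $w'$ are nonpositive.

For every $k$ above an absolute constant $k_0\ge4$, we can choose $m\ge k/\log^Ck$ so that $r+P\le k/4$ and $V$ has width at most $k/2$.

**Step 2: from decoders to shattering.** Let $\mathcal T$ be a finite set of addresses. Suppose we have points $x_{\tau,i}\in[-B,B]^d$, for $(\tau,i)\in\mathcal T\times[m]$, all with first coordinate $B$. For $A\subseteq\mathcal T\times[m]$, write $A_\tau=\{i:(\tau,i)\in A\}$.

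A *decoder for $A$ of strength $\theta_0\in(0,B]$* is a map

$$D=(\theta,u,v,w'):\mathbb R^d\to\mathbb R\times\mathbb R^r\times\mathbb R^r\times\mathbb R^P$$

whose components are networks of a common depth $l_0$ and norm at most $8$. For every $(\tau,i)$, with $a=(E(A_\tau),E(\{i\}))$, it must satisfy:

- **(D1)** On all of $x_{\tau,i}+\Delta$, we have $\theta\ge\theta_0$, and $a$ is a sign pattern of $(u,v)$.
- **(D2)** For each $\pi\in\{\pm1\}^P$, some point of $x_{\tau,i}+\Delta$ has $(u,v,w')=\theta\cdot(a,\pi)$.
- **(D3)** At $x_{\tau,i}$, all entries of $w'$ are nonpositive.

We claim that if every $A$ has such a decoder, then $\mathcal F_{l_0+1}(1)$ shatters the $|\mathcal T|m$ points under attack with margin $c\theta_0$.

Put $K_0=8(C_0+1)$ and $\mu=\kappa\theta_0/(5K_0)$, and define

$$f_A(z)=\frac{V(D(z))-\kappa\rho(\theta(z))-4K_0\,\rho(-z_1)}{5K_0}.$$

The first two terms of the numerator together have norm at most $K_0$, so $f_A\in\mathcal F_{l_0+1}(1)$. The third term vanishes on every $x_{\tau,i}+\Delta$. Therefore:

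- If $(\tau,i)\notin A$, then (D1) and (2) give $f_A\ge\mu$ on $x_{\tau,i}+\Delta$.
- If $(\tau,i)\in A$, then (D2) and property 1 of Lemma 1 give a point of $x_{\tau,i}+\Delta$ where $V(D(z))=0$. At that point $f_A\le-\mu$.
- In both cases, (D1), (D3) and (2) give $f_A(x_{\tau,i})\ge\mu$.

For the negative example take $x_0=-Be_1$. On $x_0+\Delta$ we have $\|z\|_\infty\le3B/2$ and $-z_1\ge B/2$. Hence

$$f_A\le\frac{3K_0B/2-2K_0B}{5K_0}=-\frac B{10}\le-\mu.$$

This proves the claim.

**Step 3: proof of (a).** Since $0\in\Delta$ and $H(\gamma)>0$, we have $\gamma<B/2$. Apply Fact 2 to $\Delta\subseteq[-B,B]^{[d]}$ with $\alpha=1/2$. It shows that $\Delta$ $\gamma'$-shatters a set of

$$k\ge H(\gamma)/(C\Lambda^2)$$

coordinates, where $\gamma'=c_1\gamma$ and $c_1\le1/2$ is an absolute constant. If $C_1$ is large, then $k\ge k_0$. Choose $m$, $r$ and $P$ as in Step 1.

Designate $P$ of the shattered coordinates as *proof coordinates*. Their levels satisfy $|b_j|\le B/2$. Choose signs $o_j$ with $o_jb_j\ge0$.

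Let $t\ge0$ be the largest integer with $(t+1)^22^{t/2}\le B/\gamma$, and let $\mathcal T=\{\pm1\}^t$. Then $t\le\log_2n$. Maximality gives $2(t+2)^42^t>(B/\gamma)^2$, so

$$|\mathcal T|\,m\ge(B/\gamma)^2H(\gamma)/\Lambda^C.$$

We have $1+t\le d/2$ and $r+P\le d/4$. After renumbering, we may assume that none of the first $1+t+r$ coordinates is a proof coordinate. Let $x_{\tau,i}$ equal $B\cdot(1,\tau,E(\{i\}))$ on these first coordinates, $-b_j$ on each proof coordinate $j$, and $0$ elsewhere.

We now build the decoder, and evaluate it at an arbitrary $z\in x_{\tau,i}+\Delta$. The first hidden layer cleans the address. Put

$$\beta=\rho(z_1)/3\in[B/6,B/2],\qquad\beta_j=\mathrm{clip}_{z_1/3}(z_{1+j})\quad(j\in[t]).$$

Since $\tau_jz_{1+j}\ge B/2\ge\beta$, we have $\beta_j=\beta\tau_j$ exactly. The networks $\beta$ and $\beta_j$ have depth two and norms at most $1/3$ and $3$, respectively.

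The second hidden layer computes parities. For $F\subseteq[t]$, let $N_F=\frac12\sum_{j\in F}(\beta-\beta_j)$. This equals $\beta$ times the number of $j\in F$ with $\tau_j=-1$. Set

$$\chi_F=\rho(\beta)-2\rho(N_F)+4\sum_{j=1}^{t-1}(-1)^{j+1}\rho(N_F-j\beta).$$

As $N_F$ runs through $0,\beta,\dots,t\beta$, this expression alternates between $\beta$ and $-\beta$. Hence $\chi_F=\beta\prod_{j\in F}\tau_j$. The networks $N_F$ and $N_F-j\beta$ have norm at most $2t$, so $\chi_F$ has depth three and norm at most $8(t+1)^2$.

For $j\in[r]$, consider the Boolean function $\phi_j(\tau)=E(A_\tau)_j$. By Parseval's identity and Cauchy–Schwarz, its Fourier coefficients satisfy $\sum_F|\hat\phi_j(F)|\le2^{t/2}$. Define

$$\theta=\frac{2\gamma'}B\,\beta\in[\gamma'/3,\gamma'],\qquad u_j=\frac{2\gamma'}B\sum_F\hat\phi_j(F)\,\chi_F=\theta\,E(A_\tau)_j.$$

By the choice of $t$, the norm of $u_j$ is at most $(\gamma/B)\cdot8(t+1)^22^{t/2}\le8$.

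Finally, put $v_j=\mathrm{clip}_\theta(z_{1+t+j})$ for $j\in[r]$, and $w'_j=\mathrm{clip}_\theta(o_jz_j)$ for each proof coordinate $j$. Inside these clips we use the linear expression $2\gamma'z_1/(3B)$ for $\theta$, so they have depth two and norm at most $3$. Pad all components to depth three.

It remains to check the three conditions.

- Since $\theta\le B/2$, we have $v=\theta E(\{i\})$. Thus $(u,v)=\theta a$ on all of $x_{\tau,i}+\Delta$, which gives (D1) with $\theta_0=\gamma'/3$.
- Given $\pi$, shattering provides $\delta\in\Delta$ with $o_j\pi_j(\delta_j-b_j)\ge\gamma'\ge\theta$ on all proof coordinates. Then $w'=\theta\pi$ at $x_{\tau,i}+\delta$, whatever the other entries of $\delta$ are. This is (D2).
- At the clean point, $o_jz_j=-o_jb_j\le0$. This is (D3).

Step 2 now proves (a).

**Step 4: proof of (b).** Use Step 1 with $k=d$. Let $T$ be the largest power of two not exceeding $\min\{d/2,(B/2\epsilon)^2\}$. Then $T\ge\frac18\min\{d,(B/\epsilon)^2\}$. Let $\mathcal T\subset\{\pm1\}^T$ be the set of rows of a $T\times T$ Hadamard matrix.

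Since $1+T+r+P\le d$, we can split the input as $(z_1,z^{\rm addr},z^{\rm ind},z^{\rm pf})$, with blocks of sizes $1$, $T$, $r$ and $P$, and ignore the remaining coordinates. Take $x_{\tau,i}=(B,B\tau,BE(\{i\}),0)$, and use the linear decoder

$$\theta=\frac\epsilon Bz_1,\qquad u_j=\langle\lambda_j,z^{\rm addr}\rangle,\qquad v=\frac\epsilon Bz^{\rm ind},\qquad w'=z^{\rm pf},$$

where

$$\lambda_j=\frac{\epsilon}{BT}\sum_{\tau\in\mathcal T}E(A_\tau)_j\,\tau.$$

Orthogonality gives $\langle\lambda_j,B\tau\rangle=\epsilon E(A_\tau)_j$ and $\|\lambda_j\|_2=\epsilon/B$. Hence $\|\lambda_j\|_1\le\sqrt T\epsilon/B\le1/2$.

At $x_{\tau,i}$ we have $\theta=\epsilon$ and $(u,v)=\epsilon a$. A perturbation moves each of these entries by at most $\epsilon/2$, so (D1) holds with $\theta_0=\epsilon/2$. The perturbation equal to $\epsilon\pi$ on the proof block and zero elsewhere gives (D2). Condition (D3) is immediate. Each $f_A$ has at most $d/2+2\le d$ neurons, and Step 2 proves (b). ∎

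### A.4 Proof of Theorem 1 and Corollary 1

We need two further lemmas.

**Lemma 3.** *Let $J$ be a finite nonempty set with $\log|J|\le nd$, and let $\Omega=[n]\times J$. Suppose that $\mathcal G\subseteq[-K,K]^\Omega$ satisfies $\mathcal R_U(\mathcal G)\le K/\sqrt{|U|}$ for every nonempty $U\subseteq\Omega$. Let $\mathcal G^{\min}=\{(\min_{j\in J}g(i,j))_{i\in[n]}:g\in\mathcal G\}$. Then, for $K/n\le\zeta\le K$,*

$$\log\mathcal N(\mathcal G^{\min},\zeta)\le C\Lambda^3\frac{K^2}{\zeta^2}(1+\log|J|).$$

*Consequently,*

$$\mathcal R_{[n]}(\mathcal G^{\min})\le C\Lambda^{5/2}K\sqrt{\frac{1+\log|J|}n}.$$

*Proof.* If $U$ is $\zeta'$-shattered, then $\mathcal R_U(\mathcal G)\ge\zeta'$, because the levels contribute zero in expectation. Thus $\mathrm{fat}(\mathcal G,\zeta')\le(K/\zeta')^2$ for all $\zeta'>0$.

Apply Fact 2 with $\alpha=1/\Lambda$. Its three factors satisfy

$$\mathrm{fat}(\mathcal G,c\alpha\zeta)\le\frac{C\Lambda^2K^2}{\zeta^2},\qquad\log\frac{2K|\Omega|}\zeta\le2\Lambda(1+\log|J|),\qquad\log^\alpha(2e|\Omega|)\le(8nd)^{1/\Lambda}=e.$$

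Taking a minimum is $1$-Lipschitz in the sup norm, so the covering bound follows. For the second claim, substitute it into Dudley's inequality

$$\mathcal R_{[n]}(\mathcal G^{\min})\le\frac{4K}n+\frac{12}{\sqrt n}\int_{K/n}^K\sqrt{\log\mathcal N(\mathcal G^{\min},\zeta)}\,d\zeta.\qquad∎$$

**Lemma 4.** *If $\mathcal F$ shatters $N\ge1$ points under attack with margin $\mu$, then $\mathfrak R_n(\tilde{\mathcal F})\ge\frac\mu2\min\{1,\sqrt{N/n}\}$.*

*Proof.* Let $N'=\min\{N,n\}$. Form a sample of size $n$ from $x_1,\dots,x_{N'}$, repeating each at least $n/(2N')$ times. Let $Y_i$ be the sum of the Rademacher signs on the copies of $x_i$. The function $f_A$ with $A=\{i:Y_i<0\}$ makes the Rademacher sum at least $\mu\sum_i|Y_i|$. Khintchine's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{n/N'}$, and the claim follows. ∎

**Upper bound in Theorem 1.** Let $\gamma\ge B/\sqrt n$, and let $J\subseteq\Delta$ be a smallest $\gamma$-cover. Dividing the cube $[-B/2,B/2]^d$ into cells of side at most $\gamma$ shows that

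$$\log|J|=H(\gamma)\le d\log\lceil\sqrt n\rceil\le nd. \tag{3}$$

Replacing $\Delta$ by $J$ changes every robust margin by at most $\gamma$. By Fact 1, the functions $(i,\delta)\mapsto y_if(x_i+\delta)$ satisfy the hypotheses of Lemma 3 with

$$K=3B\sqrt{l+1+\log d}\le CB\sqrt{l\Lambda}. \tag{4}$$

Therefore

$$\mathfrak R_n(\tilde{\mathcal F}_l(1))\le\gamma+C\sqrt l\,\Lambda^3B\sqrt{(1+H(\gamma))/n}.$$

Since $H$ is nonincreasing, restricting the infimum in $\Psi$ to $\gamma\ge B/\sqrt n$ increases it by at most a factor of two. This proves the upper bound.

**Lower bound in Theorem 1.** First take $n$ copies of the example $(Be_1,1)$. The robust margin of $\rho(z_1)$ is at least $B/2$, and that of $-\rho(z_1)$ is at most $-B/2$. Khintchine's inequality gives

$$\mathfrak R_n(\tilde{\mathcal F}_l(1))\ge cB/\sqrt n\qquad(l\ge2). \tag{5}$$

Now put $\gamma=\Psi/2$. If $n\gamma^2/B^2\le2C_1\Lambda^2$, then (5) suffices. Otherwise, the definition of $\Psi$ gives $B\sqrt{(1+H(\gamma))/n}\ge\gamma$, and hence

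$$H(\gamma)\ge\frac{n\gamma^2}{2B^2}\ge C_1\Lambda^2.$$

Lemma 2(a) applies and gives at least $n/\Lambda^C$ points, shattered with margin $c\gamma$. Lemma 4 completes the proof. ∎

**Proof of Corollary 1.** Let $p<\infty$ and $k(\gamma)=\min\{d,(\epsilon/\gamma)^p\}$. Rounding the entries of $\delta\in\Delta$ toward zero, to multiples of $\gamma$, gives an element of $\Delta$ with at most $k(\gamma)$ nonzero entries. Also, $\Delta$ contains a copy of $\{\pm\gamma\}^{\lfloor k(\gamma)\rfloor}$. Therefore

$$H(\gamma)\le C\Lambda\,k(\gamma)\quad(\gamma\ge B/\sqrt n),\qquad1+H(\gamma/2)\ge c\,k(\gamma)\quad(\gamma>0).$$

Let $\gamma_*=\epsilon\,(B^2/(\epsilon^2n))^{1/(p+2)}$. It satisfies $B\sqrt{k(\gamma_*)/n}=\min\{\gamma_*,B\sqrt{d/n}\}$.

For the upper bound on $\Psi$, use $\gamma=\max\{\gamma_*,B/\sqrt n\}$ and $\gamma=B/\sqrt n$. For the lower bound, note that $\Psi\ge B/\sqrt n$, and that every $\gamma$ satisfies $\gamma\ge\gamma_*/2$ or $1+H(\gamma)\ge c\,k(\gamma_*)$.

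The other cases follow in the same way. For $p=\infty$, use (3), $H(\epsilon)=0$ and $H(\epsilon/2)\ge d\log2$. For $k$-sparse attacks, use $H(B/2)=0$, $H(B/4)\ge k\log2$ and $H(B/\sqrt n)\le C\Lambda k$. ∎

### A.5 Proof of Theorem 2

For $d<C_1$, the lower bound follows from (5). For $d\ge C_1$, combine (5) with Lemmas 2(b) and 4.

The upper bounds with the terms $\epsilon$ and $B\sqrt{d/n}$ follow from Theorem 1, using $H(\epsilon)=0$ and (3).

For the remaining term, let $J$ be a smallest $(B/\sqrt n)$-cover of $\Delta$. Up to an error of $B/\sqrt n$, the robust margin equals

$$yf(x)+\min_{\delta\in J}\,y\big(f(x+\delta)-f(x)\big).$$

Fact 1 handles the first summand. The increments $f(x+\delta)-f(x)$ lie in the absolutely convex hull of the functions

$$\varphi_w(x,\delta)=\rho(\langle w,x+\delta\rangle)-\rho(\langle w,x\rangle),\qquad\|w\|_1\le1,$$

and $|\varphi_w|\le\epsilon$.

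Whether $\varphi_w(x,\delta)>b$ is determined by the signs of five affine functions of $w$:

$$\langle w,x\rangle,\quad\langle w,x+\delta\rangle,\quad\langle w,\delta\rangle-b,\quad\langle w,x+\delta\rangle-b,\quad-\langle w,x\rangle-b.$$

For $m\ge d$, any $5m$ affine functions on $\mathbb R^d$ have at most $(Cm/d)^d$ sign vectors. The class $\{\varphi_w\}$ therefore has pseudo-dimension $O(d)$. By the packing bound of Haussler (1995) and Dudley's inequality, its absolutely convex hull has Rademacher complexity at most $C\epsilon\sqrt{d/m}$ on any $m$ points.

Lemma 3 thus applies with $K=C\epsilon\sqrt d$. By (3), it bounds the complexity of the second summand by $C\Lambda^3\epsilon d/\sqrt n$. ∎

### A.6 Proof of Theorem 3

**(a)** Let $K$ be as in (4). If $\gamma>K$, no network has the required margin. If $\gamma<K/\sqrt n$, the claimed bound exceeds one. So assume that $K/\sqrt n\le\gamma\le K$.

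Apply Lemma 3 to $2n$ examples, with a smallest $\gamma$-cover $J$ of $\Delta$ and with $\zeta=\gamma/2$. On any such double sample, the vectors of robust margins can be approximated within $3\gamma/2$, in the sup norm, by a set of $N_0$ vectors, where

$$\log N_0\le Cl\Lambda^4(B/\gamma)^2(1+H(\gamma)).$$

Let $\alpha\ge8/n$. Suppose some $f$ has robust margin at least $4\gamma$ on the sample and $\mathrm{err}(f)>\alpha$. By Chebyshev's inequality, with conditional probability at least $1/2$ it makes at least $\alpha n/2$ robust errors on an independent second sample. Its approximating vector then exceeds $2\gamma$ on the whole first sample, and is below $2\gamma$ on at least $\alpha n/2$ points of the second.

Swap the $i$-th points of the two samples with probability $1/2$, independently for each $i$. For a fixed vector, the event just described has probability at most $2^{-\alpha n/2}$. The probability that such an $f$ exists is therefore at most $2N_02^{-\alpha n/2}$. Solving for $\alpha$ proves (a).

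**(b)** Take the examples $x_0,\dots,x_N$ from Lemma 2(a), and let $\alpha=\min\{1/2,N/(8n)\}$. Give mass $1-\alpha$ to $(x_0,-1)$ and mass $\alpha/N$ to each $(x_i,1)$. The network $f_\emptyset$ has robust margin at least $c\gamma$ on the whole support.

The expected number of positive draws is at most $N/8$. By Markov's inequality, with probability at least $3/4$ the set $A$ of unseen positive examples has size at least $N/2$. Then $f_A$ has the stated training margin, zero standard error, and robust error at least $\alpha/2$. ∎

### A.7 Proof of Theorem 4

Put $\theta=\epsilon/2$ and $t=\lceil24\eta^{-1}\log d\rceil$. Let $Q=\epsilon\mathbb Z\cap[-B,B]$, so that $|Q|\le3B/\epsilon$. Draw coordinates $j_1,\dots,j_t$ independently and uniformly from $[d]$.

**The statement to be verified.** Define the signals

$$w_{i,b}(z)=\mathrm{clip}_\theta(z_{j_i}-b),\qquad(i,b)\in[t]\times Q.$$

Say that $x'\in X$ *forces* the bit $(i,b)$ to the value $\mathrm{sign}(x'_{j_i}-b)$ if $|x'_{j_i}-b|>\epsilon$. Let $\Gamma$ be the set of $a\in\{\pm1\}^{[t]\times Q}$ that, for every $x'\in X$, contradict at least $\eta t/2$ of the bits forced by $x'$.

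Counting has linear circuit size, so $\Gamma$ is recognized by a circuit of size at most $s=Cnt|Q|$. If $\Gamma$ is empty, set $g=0$. Otherwise, let $V$, $P$ and $I$ be given by Lemma 1. The assumption on $n$ ensures that $t+P+1\le d$. Outside $\{j_1,\dots,j_t\}$, choose $P$ proof coordinates and one further coordinate $j_0$.

**The network.** Let

$$\omega(z)=\min_{b\in2\epsilon\mathbb Z}|z-b|-\theta.$$

This triangular wave has range $[-\theta,\theta]$, and it attains both endpoints on every closed interval of length $2\epsilon$. On $[-2B,2B]$ it is a depth-two network with biases, of norm $O(B/\epsilon)$.

For each proof coordinate $j$, draw an independent uniform sign $o_j$ and put $w'_j(z)=o_j\,\omega(z_j)$. Let $Y(z)=V(\theta,w(z),w'(z))$ and $\kappa=\kappa_0\eta/(4|Q|)$. Define

$$g(z)=\frac{2B}{\kappa\epsilon}\Big[\rho\big(\kappa\theta-Y(z)+\kappa\,\omega(z_{j_0})\big)-\rho\big(\kappa\theta-Y(z)-\kappa\,\omega(z_{j_0})\big)\Big].$$

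The network $Y$ has depth three and norm $O(B/\epsilon)$. So $g$ has depth four and norm $O(\eta^{-1}(B/\epsilon)^3)$. It satisfies

$$Y(z)\ge2\kappa\theta\ \Rightarrow\ g(z)=0,\qquad\quad Y(z)=0,\ \ \omega(z_{j_0})=\pm\theta\ \Rightarrow\ g(z)=\pm2B. \tag{6}$$

**Training points.** Let $z\in x'+\Delta$ with $x'\in X$. Every sign pattern $a$ of $w(z)$ agrees with all bits forced by $x'$. Hence $\mathrm{dist}(a,\Gamma)\ge\eta/(2|Q|)$. Lemma 1 gives $Y(z)\ge2\kappa\theta$, so $g(z)=0$.

**Clean test points.** Fix $x\in[-B,B]^d$ and condition on $j_1,\dots,j_t$. We may assume $\Gamma\ne\emptyset$. With the convention $\mathrm{sign}(0)=1$, the vector $\pi_j=o_j\,\mathrm{sign}(\omega(x_j))$ is a sign pattern of $w'(x)$, and it is uniformly distributed.

By Hoeffding's inequality, at least a quarter of its entries in $I$ are negative, except with probability $e^{-|I|/8}\le e^{-t/8}\le d^{-3}$. In that case Lemma 1 gives $Y(x)\ge\theta/4\ge2\kappa\theta$, so $g(x)=0$.

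**Attacked test points.** Suppose that $x$ is $\eta$-separated from every point of $X$. By Chernoff's bound, except with probability $ne^{-\eta t/8}\le nd^{-3}$, every $x'\in X$ satisfies $|x_{j_i}-x'_{j_i}|>2\epsilon$ for at least $\eta t/2$ indices $i$. Assume that this holds.

Move each sampled coordinate of $x$ to the midpoint of the cell $[b',b'+\epsilon)$, $b'\in\epsilon\mathbb Z$, that contains it. This changes the coordinate by at most $\epsilon/2$, and it makes $w=\theta a$ for a sign vector $a$.

If $x_{j_i}>x'_{j_i}+2\epsilon$, take the grid point $b\in(x'_{j_i}+\epsilon,\,x'_{j_i}+2\epsilon]$. It lies strictly between $x'_{j_i}$ and $x_{j_i}$, so $b\in Q$ and $a_{i,b}=1$. But $x'$ forces this bit to $-1$. If $x_{j_i}<x'_{j_i}-2\epsilon$, the grid point in $[x'_{j_i}-2\epsilon,\,x'_{j_i}-\epsilon)$ gives a contradicted bit in the same way. Hence $a\in\Gamma$, and in particular $\Gamma\neq\emptyset$.

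Let $\pi$ be the proof for $a$ given by Lemma 1. Move each proof coordinate by at most $\epsilon$ so that $w'=\theta\pi$. Then $Y=0$. Moving coordinate $j_0$ by at most $\epsilon$ produces either value $\omega(z_{j_0})=\pm\theta$. By (6), $g$ takes both values $\pm2B$ on $x+\Delta$.

**Fixing the random choices.** For each fixed $x$, the conclusions of the last two parts fail with probability at most $(n+1)d^{-3}\le1/d$. By Fubini's theorem, for some choice of the coordinates and signs they hold on a set $G$ with $\nu(G)\ge1-1/d$. This proves statements 1 and 2.

**The bound on the ARC.** Let $S$ consist of $n$ pairwise $\eta$-separated points. Fix signs $\sigma$ that are not all $+1$. Apply the construction with $X=\{x_i:\sigma_i=1\}$ and with $\nu$ uniform on the remaining points. Since $n<d$, all of these remaining points lie in $G$.

Thus $\tilde g(x_i,y_i)=0$ when $\sigma_i=1$, and $\tilde g(x_i,y_i)\le-2B$ when $\sigma_i=-1$. Consequently,

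$$\sum_i\sigma_i\,\tilde g(x_i,y_i)\ge2B\,|\{i:\sigma_i=-1\}|.$$

If all signs are $+1$, the same inequality holds with $g=0$. Dividing $g$ by its norm bound $C\eta^{-1}(B/\epsilon)^3$ and averaging over $\sigma$ gives

$$\mathcal R_S(\tilde{\mathcal F}_4(1))\ge c\,\eta\,(\epsilon/B)^3B.\qquad∎$$
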